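\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The sharp size of the gap between the null space property and the restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cahill, Chen and Wang showed that a matrix with the null space property (NSP) need not share its kernel with a matrix that has the restricted isometry property (RIP). We determine how large this gap can be. Consider $M\times N$ matrices with NSP of order $s$ and constant $\gamma\le 1/2$, where $C\gamma^{-2}s\log(eN/M)\le M\le N/2$. For every $k\le 2s$, the worst condition number on $k$-sparse vectors that remains after optimal preconditioning is, up to absolute constants,
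\[
\frac{\gamma^2\min\{N,kM\}}{s}\,\bigl(\gamma^2k+\log(ek)\bigr).
\]
We also find the sharp size of the gap for the robust null space property, and show that this gap survives any rescaling of the columns. The lower bounds use an exact characterization of the kernels of RIP matrices.
\end{abstract}

\section{Introduction}

Write $\Sigma_s$ for the set of vectors in $\R^N$ with at most $s$ nonzero entries. In compressed sensing, a signal $x$ close to $\Sigma_s$ is observed through $y=\Phi x+e$, where $\Phi\in\R^{M\times N}$ and $\|e\|_2\le\epsilon$. Basis Pursuit estimates it by
\begin{equation}\label{eq:bp}
\hat x=\arg\min\|z\|_1\qquad\text{subject to}\qquad\|\Phi z-y\|_2\le\epsilon .
\end{equation}
The two standard hypotheses in the analysis of \eqref{eq:bp} are the null space property (NSP) and the restricted isometry property (RIP), both recalled in Section \ref{sec:background}. Passing from $\Phi$ to $U\Phi$, with $U$ invertible, preserves NSP but may create or destroy RIP. Cahill, Chen and Wang \cite{CCW} therefore compare NSP with the property of having the same kernel as an RIP matrix, which they call \emph{RIP-NSP}.

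Their main result \cite[Theorem 1.3]{CCW} separates the two. Given $\gamma<1$ and $\delta<1/\sqrt2$, it provides a matrix with $(s,\gamma)$-NSP that is not RIP-NSP of order $2s$ with constant $\delta$. It assumes that $s$ is large in terms of $\gamma$ and $\delta$, and that $C\gamma^{-2}s\log^4N\le M\le N/2$. This leaves open how much of RIP can be retained: whether NSP yields RIP-NSP of some lower order, and with what constant. The following quantity measures this.

\begin{definition}\label{def:kappa}
Let $\alpha_k(A)$ and $\beta_k(A)$ be the minimum and the maximum of $\|Ax\|_2^2$ over unit vectors $x\in\Sigma_k$. If $\ker\Phi\cap\Sigma_k=\{0\}$, put
\[
\kappa_k(\Phi)=\inf\left\{\frac{\beta_k(A)}{\alpha_k(A)}:\ \ker A=\ker\Phi\right\}.
\]
\end{definition}

Here $A$ may have any number of rows. This makes no difference, since $A^*A=(U\Phi)^*(U\Phi)$ for some invertible $U$. Optimizing over scalar multiples shows that the best RIP constant available with the kernel of $\Phi$ is
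\begin{equation}\label{eq:delta}
\inf_{U\text{ invertible}}\delta_k(U\Phi)=1-\frac{2}{\kappa_k(\Phi)+1}.
\end{equation}

In what follows $C_0$, $C$ and $c$ are positive absolute constants, with $C_0$ sufficiently large. We work in the range
\begin{equation}\label{eq:range}
0<\gamma<1,\qquad 1\le k\le 2s,\qquad C_0\,\gamma^{-2}s\log(eN/M)\le M\le N/2,
\end{equation}
and we write
\[
D=\min\{N,kM\}.
\]
For fixed $\gamma$, the number of rows required in \eqref{eq:range} has the order that NSP itself requires \cite[Chapter 10]{FR}. Our main theorem finds the largest possible value of $\kappa_k$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, and let
\[
\Gamma=\frac{\gamma^2D}{s}\,\bigl(\gamma^2k+\log(ek)\bigr).
\]
\begin{enumerate}
\item[(a)] There is a matrix $\Phi\in\R^{M\times N}$ of rank $M$ with $(s,\gamma)$-NSP and $\kappa_k(\Phi)\ge c\,\Gamma$.
\item[(b)] Every $\Phi\in\R^{M\times N}$ with $(s,\gamma)$-NSP satisfies $\kappa_k(\Phi)\le C(1-\gamma)^{-4}\,\Gamma$. If $k\le s$, the factor $(1-\gamma)^{-4}$ can be omitted.
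\end{enumerate}
\end{theorem}

When $\gamma\le1/2$ or $k\le s$, the two bounds agree up to an absolute constant in all five parameters. (We do not determine the exact dependence on $1-\gamma$ when $k>s$ and $\gamma\to1$.) For instance, for fixed $\gamma$ the best RIP constant of order $2s$ that NSP can guarantee after preconditioning is
\[
1-\Theta\left(\frac{1}{\min\{N,sM\}}\right).
\]

At the other extreme, take $k=1$. Then $\Gamma\ge\gamma^2M/s$. Since $\delta_k$ is nondecreasing in $k$, part (a) and \eqref{eq:delta} give the following, with $C'=\max\{C_0,2/c\}$.

\begin{corollary}\label{cor:none}
Let $\gamma,\delta\in(0,1)$ and $s\ge1$. If
\[
\frac{C'}{1-\delta}\,\gamma^{-2}s\log(eN/M)\le M\le N/2,
\]
then some $\Phi\in\R^{M\times N}$ has $(s,\gamma)$-NSP and is not RIP-NSP with constant $\delta$ of any order $k\ge1$.
\end{corollary}

Compared with \cite[Theorem 1.3]{CCW}, this special case has the optimal number of rows, and it covers every sparsity $s$, every $\delta<1$ and every order of RIP.

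The example in \cite{CCW} fails to be RIP-NSP because Basis Pursuit is too sensitive to noise for it. One might suspect that such instability is the only obstruction. Our second theorem shows that it is not. It concerns the robust null space property (RNSP), which gives the same form of error bound as RIP. We normalize the columns so that the robustness constant $\tau$ is meaningful.

\begin{theorem}\label{thm:robust}
Assume \eqref{eq:range}, $k\ge2$ and $\tau\ge C_0$, and let
\[
\Gamma'=\min\left\{\tau^2k,\ \frac{\gamma^2D}{s}\right\}.
\]
Let $\mathcal F$ be the set of matrices in $\R^{M\times N}$ with $(s,\gamma,\tau)$-RNSP whose columns have Euclidean norm at most $1$.
\begin{enumerate}
\item[(a)] There is $\Phi\in\mathcal F$ of rank $M$ such that $\kappa_k(\Phi\Lambda)\ge c\,\Gamma'$ for every invertible diagonal matrix $\Lambda$.
\item[(b)] Every $\Phi\in\mathcal F$ satisfies $\kappa_k(\Phi)\le C(1-\gamma)^{-2}\,\Gamma'$.
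\end{enumerate}
\end{theorem}

Fix $\gamma$ and $\tau$, and take $k=2s$. The matrix in (a) then has the recovery guarantee of an RIP matrix, up to constants. Yet its restricted condition number stays at least of order $\min\{s,N/s\}$ under all row operations and column rescalings.

Finally, \cite{CCW} asks for an equivalent form of RIP-NSP that restricts the vectors of the kernel directly. We give one, which is also the source of our lower bounds.

\begin{proposition}\label{prop:criterion}
Suppose that $\ker\Phi\cap\Sigma_k=\{0\}$. Then $\kappa_k(\Phi)$ is the maximum of $\|X\|_F^2/\|Z\|_F^2$ over all matrices $X$, $Z\ne0$ and $W$ of compatible sizes such that the columns of $X$ and $Z$ lie in $\Sigma_k$, $\|W\|_{op}\le1$, and the columns of $X-ZW$ lie in $\ker\Phi$.
\end{proposition}

Section \ref{sec:background} contains the definitions and a comparison with earlier work. Section \ref{sec:proofs} proves Proposition \ref{prop:criterion}, then the two upper bounds, and then the two lower bounds.

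\section{RIP, NSP, and related conditions}\label{sec:background}

For $v\in\R^N$ and an index set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes on the complement $T^c$. The indicator vector of $T$ is $\one_T$. We write $A^*$, $\|A\|_{op}$ and $\|A\|_F$ for the transpose, the operator norm and the Frobenius norm. Logarithms are natural.

\begin{definition}[RIP and RIP-NSP]
The constant $\delta_k(A)$ is the least $\delta$ such that
\[
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\qquad\text{for all }x\in\Sigma_k.
\]
A matrix $\Phi$ is RIP-NSP of order $k$ with constant $\delta$ if $\ker\Phi=\ker A$ for some $A$ with $\delta_k(A)\le\delta$.
\end{definition}

\begin{definition}[NSP]
A matrix $\Phi$ has $(s,\gamma)$-NSP if $\|v_T\|_1\le\gamma\|v_{T^c}\|_1$ for all $v\in\ker\Phi$ and $|T|\le s$. Equivalently,
\begin{equation}\label{eq:nsp}
\|v_T\|_1\le\frac{\gamma}{1+\gamma}\|v\|_1\qquad\text{for all }v\in\ker\Phi,\ |T|\le s.
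\end{equation}
\end{definition}

We allow any $\gamma>0$ in this definition. If $\gamma<1$, then $\ker\Phi\cap\Sigma_{2s}=\{0\}$, so $\kappa_k(\Phi)$ is defined for $k\le2s$.

\begin{definition}[RNSP]
A matrix $\Phi$ has $(s,\gamma,\tau)$-RNSP if
\[
\|u_T\|_2\le\frac{\gamma}{\sqrt s}\|u_{T^c}\|_1+\tau\|\Phi u\|_2\qquad\text{for all }u\in\R^N,\ |T|\le s.
\]
\end{definition}

RNSP implies $(s,\gamma)$-NSP. For $\gamma<1$ it also implies that the solutions of \eqref{eq:bp} satisfy
\[
\|\hat x-x\|_2\le C_\gamma\left(\tau\epsilon+\frac{\sigma_s(x)}{\sqrt s}\right),
\]
where $\sigma_s(x)$ is the $\ell_1$ distance from $x$ to $\Sigma_s$ \cite[Chapter 4]{FR}. Cai and Zhang \cite{CZ} obtain a bound of the same form from $\delta_{2s}(\Phi)<1/\sqrt2$.

The closest earlier result is the theorem of \cite{CCW} described above. Its kernel contains one special vector, made of a peaked $s$-sparse part and a long flat part. No bound on $\kappa_k$ is stated there, but cutting the flat part into sparse pieces and using the triangle inequality gives $\kappa_{2s}\ge c\gamma^2s$ for that example. The quantity $\Gamma$ for $k=2s$ exceeds $\gamma^2s$ by a factor of at least $\gamma^2D/s$. We keep from \cite{CCW} the idea of balancing peaked vectors against flat ones, but we use a whole subspace of such relations.

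Liu and Liang \cite{LL} carry the construction of \cite{CCW} over to weighted $\ell_1$ minimization. They also show that RIP-NSP does not imply RNSP with prescribed constants, and they leave the reverse comparison unresolved. Theorem \ref{thm:robust} settles it in the unweighted case. Matrices that recover robustly without having RIP appear in \cite{F14,CM,DLR,LM}. Those results concern the given matrix or its scalar multiples, whereas Theorem \ref{thm:robust} concerns every matrix with the same kernel. We are not aware of an earlier sharp bound on $\kappa_k$ under NSP or RNSP.

Several of our tools are classical. Proposition \ref{prop:criterion} adapts the separation argument behind the Lindenstrauss--Pe\l czy\'nski criterion for factoring an operator through a Hilbert space \cite[Chapter 2]{Pisier}. Lemma \ref{lem:design} uses determinant maximization as in the theory of $D$-optimal designs \cite{KW}, with an upper bound on the weights. The vectors in Lemma \ref{lem:dual} are the usual dual certificates for Basis Pursuit. Our examples rely on Kashin's splitting theorem and on random sign matrices, so they are not explicit.

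\section{Proofs}\label{sec:proofs}

We will repeatedly use two consequences of \eqref{eq:range}:
\begin{equation}\label{eq:large}
\frac{\gamma^2D}{s}\ge\frac{\gamma^2M}{s}\ge C_0,\qquad\qquad \frac Dk=\min\left\{\frac Nk,M\right\}\ge\frac Ms\ge C_0.
\end{equation}

\subsection{A direct form of RIP-NSP}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Let $X,Z,W$ be as in the statement, and let $\ker A=\ker\Phi$. Then $AX=AZW$, so
\[
\alpha_k(A)\|X\|_F^2\le\|AX\|_F^2=\|AZW\|_F^2\le\|AZ\|_F^2\le\beta_k(A)\|Z\|_F^2 .
\]
Hence $\|X\|_F^2/\|Z\|_F^2\le\kappa$, where $\kappa=\kappa_k(\Phi)$.

For the converse, let $\mathcal C$ be the convex hull of the matrices $(\Phi x)(\Phi x)^*$ with $x\in\Sigma_k$ and $\|x\|_2=1$. Let $\mathcal P$ be the cone of positive semidefinite $M\times M$ matrices. The set $\kappa\mathcal C$ is compact and convex, and $\mathcal C-\mathcal P$ is closed and convex.

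Suppose these two sets are disjoint. Then some symmetric $Y$ satisfies
\[
\kappa\min_{E\in\mathcal C}\tr(YE)>\sup_{E\in\mathcal C,\,P\in\mathcal P}\tr\bigl(Y(E-P)\bigr).
\]
The supremum is finite, so $Y\in\mathcal P$, and the inequality reads $\kappa\,\alpha_k(Y^{1/2}\Phi)>\beta_k(Y^{1/2}\Phi)$. It remains true with $Y+\eta I$ in place of $Y$ for small $\eta>0$. Since $(Y+\eta I)^{1/2}\Phi$ has the kernel of $\Phi$, this contradicts the definition of $\kappa$.

Thus the sets meet. This means that there are $X$ and $Z$ with columns in $\Sigma_k$ such that $\|X\|_F^2=\kappa$, $\|Z\|_F^2=1$, and $\|(\Phi X)^*y\|_2\le\|(\Phi Z)^*y\|_2$ for all $y$. Define $W^*$ on the range of $(\Phi Z)^*$ by $(\Phi Z)^*y\mapsto(\Phi X)^*y$, and let it vanish on the orthogonal complement. Then $\|W\|_{op}\le1$ and $\Phi X=\Phi ZW$.
\end{proof}

\subsection{How much of RIP follows from NSP}

We build a well conditioned matrix with a prescribed kernel in two stages. The first stage works for any kernel. It produces a matrix $A$ that is bounded on $\Sigma_k$, and such that $u$ is close to the kernel, in both $\ell_2$ and $\ell_1$, whenever $Au$ is small.

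\begin{lemma}\label{lem:design}
Let $\Phi\in\R^{M\times N}$ be nonzero, let $k\ge1$, and let $D=\min\{N,kM\}$. There are matrices $A$ and $L$ such that $\ker A=\ker\Phi$, $\beta_k(A)\le2$, and for all $u\in\R^N$,
\begin{equation}\label{eq:lift}
u-Lu\in\ker\Phi,\qquad\|Lu\|_2\le\|Au\|_2,\qquad\|Lu\|_1\le\sqrt D\,\|Au\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_1$ have $m\le M$ independent rows and the same kernel as $\Phi$. Choose $w$ to maximize $\det(\Phi_1\diag(w)\Phi_1^*)$ over all $w\in[0,1]^N$ with $\sum_jw_j=D$. Constant weights show that the maximum is positive. Put
\[
\Omega=\diag(w),\qquad A=(\Phi_1\Omega\Phi_1^*)^{-1/2}\Phi_1,\qquad L=\Omega A^*A .
\]
Then $A\Omega A^*=I_m$. Consequently $ALu=Au$, and $h=A^*Au$ satisfies $\sum_jw_jh_j^2=\|Au\|_2^2$. Since $(Lu)_j=w_jh_j$, the $\ell_2$ bound in \eqref{eq:lift} follows from $w_j\le1$, and the $\ell_1$ bound follows from the Cauchy--Schwarz inequality.

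Let $a_1,\dots,a_N$ be the columns of $A$, and let $J=\{j:w_j=1\}$. At the maximizer, the derivative of the logarithm of the determinant with respect to $w_j$ is $\|a_j\|_2^2$. If $j\notin J$ and $w_i>0$, weight can be moved from $i$ to $j$, so maximality gives $\|a_j\|_2\le\|a_i\|_2$. Therefore
\[
D\|a_j\|_2^2\le\sum_iw_i\|a_i\|_2^2=m\le M\qquad(j\notin J).
\]
If such a $j$ exists, then $D<N$, so $D=kM$ and $\|a_j\|_2^2\le1/k$. Also $\sum_{j\in J}a_ja_j^*\preceq I_m$. Hence for $x\in\Sigma_k$,
\[
\|Ax\|_2\le\|x_J\|_2+k^{-1/2}\|x_{J^c}\|_1\le\|x_J\|_2+\|x_{J^c}\|_2\le\sqrt2\,\|x\|_2 .\qedhere
\]
\end{proof}

Under RNSP the first stage is enough.

\begin{proof}[Proof of Theorem \ref{thm:robust}(b)]
Let $\Phi\in\mathcal F$ and $x\in\Sigma_{2s}$. Split the support of $x$ into sets $T_1,T_2$ of size at most $s$. RNSP gives $\|x_{T_1}\|_2\le\gamma\|x_{T_2}\|_2+\tau\|\Phi x\|_2$, and the same with $T_1$ and $T_2$ exchanged. Adding these, we get
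\begin{equation}\label{eq:lowerrip}
\|x\|_2\le\|x_{T_1}\|_2+\|x_{T_2}\|_2\le\frac{2\tau}{1-\gamma}\|\Phi x\|_2 .
\end{equation}
The bound on the columns gives $\beta_k(\Phi)\le k$, so $\kappa_k(\Phi)\le4(1-\gamma)^{-2}\tau^2k$.

Now take $A$ and $L$ from Lemma \ref{lem:design}. Applying RNSP to the null vector $u-Lu$ gives, for $|T|\le s$,
\[
\|u_T\|_2\le\frac{\gamma}{\sqrt s}\bigl(\|u_{T^c}\|_1+\|Lu\|_1\bigr)+\|Lu\|_2 .
\]
By \eqref{eq:lift} and \eqref{eq:large}, the matrix $A$ has $(s,\gamma,2\gamma\sqrt{D/s})$-RNSP. Inequality \eqref{eq:lowerrip} used only RNSP, so it applies to $A$ with this constant. Since $\beta_k(A)\le2$, we obtain $\kappa_k(\Phi)\le32(1-\gamma)^{-2}\gamma^2D/s$.
\end{proof}

Under NSP alone, $A$ may still be too small on some sparse vectors. The next lemma confines the problem to one small set of coordinates. Outside this set, the factor $\sqrt r$ in the hypothesis can be replaced by $\sqrt{2|H|}$, however small $H$ is.

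\begin{lemma}\label{lem:exceptional}
Let $k\le r$ and $\theta,R>0$. Suppose that
\begin{equation}\label{eq:l1robust}
\|u_T\|_1\le\theta\|u_{T^c}\|_1+R\sqrt r\,\|Au\|_2\qquad\text{for all }u\in\R^N,\ |T|\le r.
\end{equation}
Then there is a set $S$ with $|S|<r/2$ such that, for all $x\in\Sigma_k$ and $H\subset S^c$,
\begin{equation}\label{eq:local}
\|x_H\|_1\le\theta\|x_{(S\cup H)^c}\|_1+R\sqrt{2|H|}\,\|Ax\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Taking $T=\supp x$ in \eqref{eq:l1robust} gives $\|x\|_1\le R\sqrt r\|Ax\|_2$ for $x\in\Sigma_k$. So, whatever $S$ is, a pair $(x,H)$ that violates \eqref{eq:local} has $0<|H|<r/2$.

Start with $S_0=\emptyset$. As long as $|S_{i-1}|<r/2$ and \eqref{eq:local} fails for $S=S_{i-1}$, choose a violating pair $(x_i,H_i)$ and put $S_i=S_{i-1}\cup H_i$. After multiplying $x_i$ by a positive scalar, we have
\begin{equation}\label{eq:violation}
\|(x_i)_{H_i}\|_1-\theta\|(x_i)_{S_i^c}\|_1=|H_i|,\qquad\|Ax_i\|_2^2<\frac{|H_i|}{2R^2}.
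\end{equation}
The sets grow strictly, so the process stops at some $S_p$. If $|S_p|<r/2$, then $S=S_p$ has the required property.

Otherwise $T=S_p$ has size $t\in[r/2,r)$, and it is the disjoint union of $H_1,\dots,H_p$. Let $u=\sum_i\varepsilon_ix_i$, where the $\varepsilon_i$ are independent uniform signs. Since $\E(\varepsilon_iu)=x_i$, Jensen's inequality gives
\[
\E\|u_T\|_1=\sum_i\E\|\varepsilon_iu_{H_i}\|_1\ge\sum_i\|(x_i)_{H_i}\|_1 .
\]
Moreover $\|u_{T^c}\|_1\le\sum_i\|(x_i)_{S_i^c}\|_1$ and $\E\|Au\|_2^2=\sum_i\|Ax_i\|_2^2$. Taking expectations in \eqref{eq:l1robust} and using \eqref{eq:violation}, we find
\[
t\le\E\bigl(\|u_T\|_1-\theta\|u_{T^c}\|_1\bigr)\le R\sqrt r\,\Bigl(\sum_i\|Ax_i\|_2^2\Bigr)^{1/2}<\sqrt{rt/2}\le t,
\]
which is impossible.
\end{proof}

In the second stage we append rows that measure the coordinates in $S$.

\begin{lemma}\label{lem:dual}
If $\Phi$ has $(r,\theta)$-NSP and $|S|\le r$, there is a matrix $B$ with $\ker B\supset\ker\Phi$ and
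\[
\bigl|\,\|Bx\|_2-\|x_S\|_2\,\bigr|\le\theta\|x_{S^c}\|_1\qquad\text{for all }x\in\R^N.
\]
\end{lemma}

\begin{proof}
If $S$ is empty, take $B=0$. Otherwise let $\sigma\in\{\pm1\}^S$. By NSP, the functional $v_{S^c}\mapsto-\langle\sigma,v_S\rangle$ is well defined on $\{v_{S^c}:v\in\ker\Phi\}$ and has norm at most $\theta$ with respect to $\ell_1$. The Hahn--Banach theorem gives $y_\sigma\perp\ker\Phi$ that equals $\sigma$ on $S$ and has entries of modulus at most $\theta$ on $S^c$. Let $B$ have the rows $2^{-|S|/2}y_\sigma^*$, one for each $\sigma$. Then $\|Bx_S\|_2=\|x_S\|_2$ and $\|Bx_{S^c}\|_2\le\theta\|x_{S^c}\|_1$.
\end{proof}

Together the two stages give a bound with no restriction on the dimensions.

\begin{proposition}\label{prop:upper}
If $\Phi\in\R^{M\times N}$ has $(r,\theta)$-NSP for some $\theta>0$, and $1\le k\le r$, then
\[
\kappa_k(\Phi)\le66\left(1+\theta\sqrt{D/r}\right)^2\bigl(\theta^2k+\log(ek)\bigr).
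\]
\end{proposition}

\begin{proof}
Take $A$ and $L$ from Lemma \ref{lem:design}. Applying NSP to $u-Lu$ gives, for $|T|\le r$,
\[
\|u_T\|_1\le\theta\|u_{T^c}\|_1+\theta\|Lu\|_1+\sqrt r\,\|Lu\|_2 .
\]
So \eqref{eq:l1robust} holds with $R=1+\theta\sqrt{D/r}$. Take $S$ from Lemma \ref{lem:exceptional} and $B$ from Lemma \ref{lem:dual}.

Fix $x\in\Sigma_k$, and put $h=x_{S^c}$ and $\rho=\sqrt2R\|Ax\|_2$. With $H=\supp h$, inequality \eqref{eq:local} gives $\|h\|_1\le\rho\sqrt k$. Let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the moduli of the nonzero entries of $h$. Taking for $H$ the positions of the first $j$ of them gives
\[
jh_{(j)}\le\theta\|h\|_1+\rho\sqrt j,\qquad\text{and so}\qquad h_{(j)}\le\rho\left(\frac{\theta\sqrt k}{j}+\frac1{\sqrt j}\right).
\]
Since $\sum_jj^{-2}\le1.3^2$ and $\sum_{j\le k}j^{-1}\le\log(ek)$, it follows that
\[
\|h\|_2\le\rho\bigl(1.3\,\theta\sqrt k+\sqrt{\log(ek)}\bigr).
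\]
Put $K=4R\sqrt{\theta^2k+\log(ek)}$. By Lemma \ref{lem:dual} and the Cauchy--Schwarz inequality,
\begin{align*}
\|x\|_2&\le\|Bx\|_2+\theta\|h\|_1+\|h\|_2\\
&\le\|Bx\|_2+\rho\bigl(2.3\,\theta\sqrt k+\sqrt{\log(ek)}\bigr)\le\|Bx\|_2+K\|Ax\|_2 .
\end{align*}

The matrix $\tilde A=\begin{bmatrix}B\\KA\end{bmatrix}$ has the kernel of $\Phi$, and the last inequality shows that $\alpha_k(\tilde A)\ge1/2$. On the other hand, for $x\in\Sigma_k$,
\[
\|Bx\|_2\le\|x_S\|_2+\theta\sqrt k\,\|x_{S^c}\|_2\le\sqrt{1+\theta^2k}\,\|x\|_2 .
\]
Thus $\beta_k(\tilde A)\le1+\theta^2k+2K^2\le33R^2(\theta^2k+\log(ek))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $k\le s$, apply Proposition \ref{prop:upper} with $(r,\theta)=(s,\gamma)$. By \eqref{eq:large}, $1+\gamma\sqrt{D/s}\le2\gamma\sqrt{D/s}$, so $\kappa_k(\Phi)\le264\,\Gamma$.

In general, two applications of \eqref{eq:nsp} give $\|v_T\|_1\le\frac{2\gamma}{1+\gamma}\|v\|_1$ for $v\in\ker\Phi$ and $|T|\le2s$. This is $(r,\theta)$-NSP with $r=2s$ and $\theta=2\gamma/(1-\gamma)$. For these values,
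\[
1+\theta\sqrt{D/r}\le\frac{3\gamma\sqrt{D/s}}{1-\gamma},\qquad\theta^2k+\log(ek)\le\frac{4\,(\gamma^2k+\log(ek))}{(1-\gamma)^2},
\]
and Proposition \ref{prop:upper} completes the proof.
\end{proof}

\subsection{The upper bounds are attained}

Each example starts from a subspace $V_0$ spanned by the columns of $X-\lambda ZO$. Here $X$ and $Z$ have sparse columns, $O$ is orthogonal, and $\lambda$ is small. By Proposition \ref{prop:criterion}, any kernel that contains $V_0$ has large $\kappa_k$. We choose $O$ so that the vectors of $V_0$ are spread out, and then enlarge $V_0$ to dimension $N-M$ without losing this feature. We need two known results.

\begin{lemma}[Kashin \cite{Kashin}; see {\cite[Lecture 4]{Ball}}]\label{lem:kashin}
There is an absolute constant $C_K\ge1$ such that for every $n$, some orthogonal $O\in\R^{n\times n}$ satisfies
\[
\sqrt n\,\|a\|_2\le C_K\bigl(\|a\|_1+\|Oa\|_1\bigr)\qquad\text{for all }a\in\R^n.
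\]
\end{lemma}

\begin{lemma}[Baraniuk et al.\ \cite{BDDW}; see {\cite[Chapter 9]{FR}}]\label{lem:signs}
There is an absolute constant $C_1$ such that if $1\le t\le N$ and $m\ge C_1t\log(eN/t)$, then some $m\times N$ matrix with entries $\pm1/\sqrt m$ has $\delta_t\le1/2$.
\end{lemma}

The following consequence of Lemma \ref{lem:signs} will be used to enlarge $V_0$.

\begin{corollary}\label{cor:complement}
Assume \eqref{eq:range}. Let $Q$ be a linear projection on $\R^N$ with $\|Qu\|_1\le\|u\|_1$ for all $u$. There is a matrix $G$ with $\lfloor M/2\rfloor$ rows and columns of norm at most $2$ such that $GQ=0$ and
\begin{equation}\label{eq:complement}
\|u-Qu\|_2\le\frac{\gamma}{8\sqrt s}\|u\|_1+\sqrt2\,\|Gu\|_2\qquad\text{for all }u\in\R^N.
\end{equation}
\end{corollary}

\begin{proof}
Let $t=\lceil48^2s/\gamma^2\rceil$ and $\eta=(48^2+1)/C_0$. By \eqref{eq:range}, $t\le t\log(eN/M)\le\eta M$. Hence
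\[
t\log(eN/t)=t\log(eN/M)+t\log(M/t)\le\eta M+\sqrt{tM}\le(\eta+\sqrt\eta)M .
\]
For large $C_0$, Lemma \ref{lem:signs} therefore gives a matrix $G_0$ with $\lfloor M/2\rfloor$ rows, unit columns and $\delta_t(G_0)\le1/2$.

Given $h\in\R^N$, arrange its coordinates by decreasing modulus into blocks $T_0,T_1,\dots$ of size $t$, the last possibly smaller. Then $\|h_{T_j}\|_2\le\|h_{T_{j-1}}\|_1/\sqrt t$ for $j\ge1$, and
\[
\|h_{T_0}\|_2\le\sqrt2\,\|G_0h_{T_0}\|_2\le\sqrt2\,\|G_0h\|_2+\sqrt3\sum_{j\ge1}\|h_{T_j}\|_2 .
\]
So $\|h\|_2\le\sqrt2\|G_0h\|_2+3\|h\|_1/\sqrt t$. Put $G=G_0(I-Q)$ and take $h=u-Qu$. Since $\|h\|_1\le2\|u\|_1$, we obtain \eqref{eq:complement}. Finally, $\|Gu\|_2\le\|u-Qu\|_1\le2\|u\|_1$, which bounds the columns.
\end{proof}

In both constructions we take $n=\lfloor D/(4k)\rfloor$, and $O\in\R^{n\times n}$ from Lemma \ref{lem:kashin}. By \eqref{eq:large} and the definition of $D$,
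\begin{equation}\label{eq:n}
kn\ge D/8,\qquad2kn\le N,\qquad2n\le M/2\le N-M.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\textbf{Step 1: The kernel.}
Choose $2n$ disjoint sets of $k$ coordinates each. On the first $n$ of them, place copies $x_1,\dots,x_n$ of the vector
\[
p=\left(1+\frac{\gamma\sqrt k}{8},\ \frac1{\sqrt2},\ \frac1{\sqrt3},\ \dots,\ \frac1{\sqrt k}\right)\in\R^k.
\]
On the other $n$, place copies $z_1,\dots,z_n$ of $k^{-1/2}(1,\dots,1)$. Let $X,Z\in\R^{N\times n}$ have the columns $x_i$ and $z_i$ respectively. Put
\[
\lambda=\frac{24\,C_K\sqrt s}{\gamma\sqrt{kn}},\qquad V_0=\{Xa-\lambda ZOa:a\in\R^n\}.
\]
By \eqref{eq:large} and \eqref{eq:n}, $\lambda\le1$ if $C_0$ is large. Define
\[
Qu=\sum_{f\in\{x_1,\dots,x_n,z_1,\dots,z_n\}}\frac{\langle u,\one_{\supp f}\rangle}{\|f\|_1}\,f .
\]
The vectors $f$ are nonnegative and disjointly supported. So $Q$ is a projection onto their span, and $\|Qu\|_1\le\|u\|_1$. Take $G$ from Corollary \ref{cor:complement}, and let
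\[
V_1=\{v\in\R^N:Qv\in V_0,\ Gv=0\}.
\]
This subspace contains $V_0$ and has codimension at most $n+M/2\le M$. Since $\dim V_0=n\le N-M$, there is $\Phi\in\R^{M\times N}$ of rank $M$ with $V_0\subset\ker\Phi\subset V_1$.

\medskip
\noindent\textbf{Step 2: Verification of NSP.}
Let $|T|\le s$, and first consider $v_0=Xa-\lambda ZOa\in V_0$. Since $\|p\|_1\ge\sqrt k$ and $\lambda\le1$, Lemma \ref{lem:kashin} gives
\begin{equation}\label{eq:mass}
\|v_0\|_1\ge\sqrt k\bigl(\|a\|_1+\lambda\|Oa\|_1\bigr)\ge\frac{\lambda\sqrt{kn}}{C_K}\|a\|_2=\frac{24\sqrt s}{\gamma}\|a\|_2 .
\end{equation}
Let $t_i=|T\cap\supp x_i|$. We have $\sum_{j\le t}j^{-1/2}\le2\sqrt t$ and $\sum_it_i\le s$, so
\[
\|(Xa)_T\|_1\le\sum_i|a_i|\left(\frac{\gamma\sqrt k}8+2\sqrt{t_i}\right)\le\frac{\gamma\sqrt k}{8}\|a\|_1+2\sqrt s\,\|a\|_2 .
\]
Also $\|(\lambda ZOa)_T\|_1\le\sqrt s\|a\|_2$, because $Z$ has orthonormal columns. Using both lower bounds in \eqref{eq:mass}, we obtain
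\[
\|(v_0)_T\|_1\le\frac{\gamma\sqrt k}{8}\|a\|_1+3\sqrt s\,\|a\|_2\le\frac\gamma4\|v_0\|_1 .
\]
Now let $v\in\ker\Phi$. Apply this bound to $Qv$, and apply \eqref{eq:complement} to $v$:
\[
\|v_T\|_1\le\|(Qv)_T\|_1+\sqrt s\,\|v-Qv\|_2\le\frac\gamma4\|v\|_1+\frac\gamma8\|v\|_1\le\frac{\gamma}{1+\gamma}\|v\|_1 .
\]
By \eqref{eq:nsp}, $\Phi$ has $(s,\gamma)$-NSP.

\medskip
\noindent\textbf{Step 3: The condition number.}
We have $\|p\|_2^2\ge\gamma^2k/64+\sum_{j\le k}1/j\ge(\gamma^2k+\log(ek))/64$. Proposition \ref{prop:criterion}, applied to $X$, $\lambda Z$ and $O$, together with \eqref{eq:n} gives
\[
\kappa_k(\Phi)\ge\frac{\|X\|_F^2}{\lambda^2\|Z\|_F^2}=\frac{\gamma^2kn}{24^2C_K^2\,s}\,\|p\|_2^2\ge c\,\Gamma .\qedhere
\]
\end{proof}

In the second construction $X$ and $Z$ differ only in the signs of their entries. This is why rescaling the columns does not help.

\begin{proof}[Proof of Theorem \ref{thm:robust}(a)]
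\textbf{Step 1: The matrix.}
Let $q=2\lfloor k/2\rfloor$, so that $k/2\le q\le k$ and $qn\ge D/16$. Choose disjoint sets $I_1,J_1,\dots,I_n,J_n$ of $q/2$ coordinates each. Let $X$ and $Z$ have the columns
\[
x_i=\frac{\one_{I_i}-\one_{J_i}}{\sqrt q},\qquad z_i=\frac{\one_{I_i}+\one_{J_i}}{\sqrt q}.
\]
These $2n$ vectors are orthonormal and lie in $\Sigma_k$. The projection $Q=XX^*+ZZ^*$ averages a vector over each $I_i$ and each $J_i$, and sets the other coordinates to zero. Hence $\|Qu\|_1\le\|u\|_1$. Take $G$ from Corollary \ref{cor:complement}, and put
\[
\lambda=\frac{64\,C_K}{\sqrt{\Gamma'}},\qquad\Psi=OX^*+\lambda^{-1}Z^*,\qquad\Phi_0=\frac{9C_K}{\tau}\begin{bmatrix}G\\\Psi\end{bmatrix}.
\]
Since $\Gamma'\ge C_0$ and $\tau\ge C_0$, we have $\lambda\le1$ and $\tau\ge72C_K$ if $C_0$ is large.

The columns of $\Psi$ have norm at most $2/(\lambda\sqrt q)\le3/(\lambda\sqrt k)$. Since $\lambda\tau\sqrt k\ge64C_K$, the columns of $\Phi_0$ have norm at most
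\[
\frac{9C_K}{\tau}\left(2+\frac{3}{\lambda\sqrt k}\right)\le\frac14+\frac{27}{64}\le\frac34 .
\]

The matrix $\Phi_0$ has at most $M$ rows, and it vanishes on the range $V_0$ of $X-\lambda ZO$. By \eqref{eq:n}, there is a subspace $V$ of dimension $N-M$ with $V_0\subset V\subset\ker\Phi_0$. Let $P$ be the orthogonal projection onto $V^\perp$. The positive semidefinite matrix $\Phi_0^*\Phi_0+P/4$ has kernel $V$, so it equals $\Phi^*\Phi$ for some $\Phi\in\R^{M\times N}$ of rank $M$. The columns of $\Phi$ have squared norm at most $9/16+1/4<1$, and $\|\Phi u\|_2\ge\|\Phi_0u\|_2$ for all $u$.

\medskip
\noindent\textbf{Step 2: Verification of RNSP.}
Let $u\in\R^N$, $a=X^*u$ and $b=Z^*u$. Both $\|a\|_1$ and $\|b\|_1$ are at most $\|u\|_1/\sqrt q$, and $Oa=\Psi u-\lambda^{-1}b$. Lemma \ref{lem:kashin} gives
\begin{align*}
\|a\|_2&\le\frac{C_K}{\sqrt n}\bigl(\|a\|_1+\lambda^{-1}\|b\|_1\bigr)+C_K\|\Psi u\|_2\\
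&\le\frac{2C_K}{\lambda\sqrt{qn}}\|u\|_1+C_K\|\Psi u\|_2\le\frac{\gamma}{8\sqrt s}\|u\|_1+C_K\|\Psi u\|_2 .
\end{align*}
The last step uses $qn\ge D/16$ and $\lambda\ge64C_K\sqrt s/(\gamma\sqrt D)$.

Next, $b=\lambda(\Psi u-Oa)$ gives $\|b\|_2\le\|\Psi u\|_2+\|a\|_2$. Therefore $\|Qu\|_2\le2\|a\|_2+\|\Psi u\|_2$. Adding \eqref{eq:complement}, we get
\[
\|u\|_2\le\frac{\gamma}{2\sqrt s}\|u\|_1+3C_K\bigl(\|Gu\|_2+\|\Psi u\|_2\bigr)\le\frac{\gamma}{2\sqrt s}\|u\|_1+\frac\tau2\|\Phi u\|_2 ,
\]
where we used $3\sqrt2\le9/2$. For $|T|\le s$ we have $\|u\|_1\le\sqrt s\|u_T\|_2+\|u_{T^c}\|_1$, and so
\[
\left(1-\frac\gamma2\right)\|u_T\|_2\le\frac{\gamma}{2\sqrt s}\|u_{T^c}\|_1+\frac\tau2\|\Phi u\|_2 .
\]
Since $\gamma<1$, this implies $(s,\gamma,\tau)$-RNSP. Thus $\Phi\in\mathcal F$.

\medskip
\noindent\textbf{Step 3: The condition number.}
Let $\Lambda$ be diagonal and invertible. The columns of $\Lambda^{-1}X-\lambda\Lambda^{-1}ZO$ lie in $\ker(\Phi\Lambda)$. The matrices $\Lambda^{-1}X$ and $\Lambda^{-1}Z$ have $k$-sparse columns, and their entries agree up to sign. Proposition \ref{prop:criterion} gives
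\[
\kappa_k(\Phi\Lambda)\ge\frac{\|\Lambda^{-1}X\|_F^2}{\lambda^2\|\Lambda^{-1}Z\|_F^2}=\frac1{\lambda^2}=\frac{\Gamma'}{64^2C_K^2}.\qedhere
\]
\end{proof}

\begin{remark}
A matrix with unit columns and coherence $\mu$ has $\beta_2/\alpha_2=(1+\mu)/(1-\mu)$. Take $k=2$ in Theorem \ref{thm:robust}(a), with $\tau$ so large that $\Gamma'=2\gamma^2M/s$. This gives a matrix $\Phi$ with RNSP of order $s$ such that $U\Phi$ has coherence at least $1-Cs/(\gamma^2M)$ for every invertible $U$. In particular, when $N/M\to\infty$ in \eqref{eq:range}, every matrix with this kernel has two columns that are asymptotically parallel.
\end{remark}

\end{document}
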